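# Hölder open mappings of the plane onto spaces of higher dimension and optimality conditions in problems with Hölder data

Claude

*Autonomous unpublished manuscript*

Let $m\ge3$. We prove that a locally $\alpha$-Hölder open mapping of a plane domain into $R^m$ exists if and only if $\alpha\le1/m$. Such a mapping can be metrically regular of order $\gamma$ if and only if, in addition, $\gamma\le1/(1+\alpha)$ and at least one of the two inequalities is strict. No continuous mapping of a plane domain into $R^m$ is open at a linear rate. These results determine which regularity tests of optimality can exclude a point in problems with two variables and at least two equality constraints.

## 1. Introduction

Necessary conditions of optimality are commonly derived from open mapping theorems, because the mapping formed by the objective and the constraints cannot be open at a local solution. Khanh and Luan [11] applied this scheme to locally Hölder mappings into an $m$-dimensional space. Their open mapping theorem concerns one point, and it assumes no relation between $m$ and the dimension of the domain. Lipschitz mappings cannot be open if $m$ is the larger number, but Hölder mappings may fill cubes of higher dimension. This suggests a question: can a Hölder system with more equations than unknowns be open at every point, and at what rate? We answer it completely for two unknowns.

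Let $0<\gamma\le1$. A mapping $F$ is called *metrically regular of order $\gamma$ around $x_0$* if there are $c,\delta_0>0$ such that
$$F(B(x,\delta))\supset B(F(x),c\delta^{1/\gamma})\tag{1}$$
for all $x$ near $x_0$ and all $\delta\le\delta_0$. We say that $F$ is *regular of order $\gamma$* if this holds around every point. Order one is the conclusion of the Lyusternik–Graves theorem. For criteria and perturbation theorems for other orders see [3], [4], [6], [9].

**THEOREM 1.1.** *Let $m\ge3$ and $0<\alpha,\gamma\le1$. Consider mappings of nonempty open subsets of $R^2$ into $R^m$.*

(i) *A locally $\alpha$-Hölder open mapping exists if and only if $\alpha\le1/m$.*

(ii) *A locally $\alpha$-Hölder mapping which is regular of order $\gamma$ exists if and only if*
$$\alpha\le\frac1m,\qquad\gamma\le\frac1{1+\alpha},\qquad(\alpha,\gamma)\ne\Big(\frac1m,\frac m{m+1}\Big).\tag{2}$$

(iii) *No continuous mapping is regular of order one around any point.*

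*The mappings in* (i) *and* (ii) *can be chosen to map $R^2$ onto $R^m$.*

The closest earlier results are topological. Keldysh [10] constructed open mappings of the three-dimensional cube which raise dimension, and Wilson [17] and Walsh [15] developed the theory for manifolds. These constructions need a domain of dimension at least three. For surfaces the classical result goes the other way: light open images of surfaces are surfaces [16]. I have found no earlier example of a continuous open mapping of $R^2$ into $R^3$.

If only surjectivity between cubes is required, the best Hölder exponent is $2/m$. Its attainability was a problem of Arnold, recently solved by Badger and Palmer [1] and by Shchepin [14]. Thus openness costs exactly half of the exponent.

The proof has two parts. In Sections 2 and 3 we show that an open mapping of the plane into $R^m$ factors locally through a tree, and we deduce all the restrictions. In Section 4 we construct a growing tree. One variable of our mapping is time, and the other runs around the tree. Open mappings from large, noncompact trees onto length spaces were constructed by Berestovskii and Plaut [2]. Here the tree must be compact at each time and must have a Hölder contour. Section 5 gives the consequences for optimization.

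## 2. Open mappings of the plane and trees

Throughout the paper $m\ge3$, the norm $\|\cdot\|$ of $R^m$ is the $\ell^1$-norm, and balls are closed. The letters $C,c$ denote positive constants which may change from line to line.

A *dendrite* is a locally connected metric continuum containing no simple closed curve. We use the following classical facts, see [8], [13], [16].

1. (Borsuk.) If a compact set $X\subset R^2$ has connected complement, then every continuous mapping of $X$ into a circle has a continuous argument.

2. Let $F$ be continuous on a closed disc $D$. Collapsing each component of each fibre to a point gives a locally connected metric continuum $T$ and a factorization $F=\pi\circ q$, where $q\colon D\to T$ is the quotient mapping and $\pi$ is continuous.

3. Two points of a dendrite $T$ are joined by a unique arc, and every connected set containing both contains this arc. For a subcontinuum $S$, let $R_S(\zeta)$ be the first point of $S$ on the arcs from $\zeta$ to $S$. Then $R_S$ is a continuous retraction. A connected set containing $\zeta$ but not $R_S(\zeta)$ misses $S$, and $R_S$ is constant on it.

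**THEOREM 2.1.** *Let $U\subset R^2$ be open, let $F\colon U\to R^m$ be continuous and open, and let $D\subset U$ be a closed disc. Then every component of every fibre of $F|_D$ meets $\partial D$, and the space $T$ of fact 2 is a dendrite. In particular $F(D)=F(\partial D)$.*

*Proof.* Let $\Sigma\subset R^m$ be a circle and $X=D\cap F^{-1}(\Sigma)$. Suppose that $R^2\setminus X$ has a bounded component $G$. Then $G\subset\operatorname{int}D$ and $\partial G\subset X$. Hence $F(G)$ is a nonempty bounded subset of $R^m\setminus\Sigma$ which is open and relatively closed. This is impossible, since $R^m\setminus\Sigma$ is connected for $m\ge3$. By fact 1, the mapping $F\colon X\to\Sigma$ has a continuous argument.

Suppose that a component of $D\cap F^{-1}(y)$ misses $\partial D$. It lies in a relatively open and closed subset of this compact fibre which also misses $\partial D$. So it has an open neighborhood $V$ with $\overline V\subset\operatorname{int}D$ and $y\notin F(\partial V)$. Choose $\Sigma$ through $y$ and disjoint from $F(\partial V)$. Then $X\cap V$ is compact and nonempty, and the argument attains its maximum on it at some $x$. By openness, points arbitrarily near $x$ are mapped slightly further along $\Sigma$. This contradiction proves the first assertion.

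Now suppose that $\Gamma\subset T$ is a simple closed curve. A continuous argument of $q\colon q^{-1}(\Gamma)\to\Gamma$ would be constant on the connected fibres. It would descend to a continuous argument on $\Gamma$, which does not exist. Therefore $R^2\setminus q^{-1}(\Gamma)$ has a bounded component $G\subset\operatorname{int}D$. A fibre of $q$ which meets $G$ lies in $G$, contrary to the first assertion. ■

**COROLLARY 2.1.** *If such a mapping is locally $\alpha$-Hölder, then $\alpha\le1/m$.*

*Proof.* The set $F(\partial D)=F(D)$ has interior points, and its Hausdorff dimension is at most $1/\alpha$. ■

## 3. Restrictions on the rate of openness

Suppose that a continuous $F$ is regular of order $\gamma$ around $x_0$. Then $F$ is open near $x_0$. Take discs $D_0=B(x_0,R)$ and $D=B(x_0,2R)$ so small that (1) holds on a neighborhood of $D$. Let $T,q,\pi$ be associated with $D$.

We consider two situations. In the first, $\gamma=1$ and we put $\kappa=0$. In the second, $F$ is $\alpha$-Hölder on $D$ and $\gamma\ge1/(1+\alpha)$, and we put $\kappa=(1-\gamma)/(\alpha\gamma)\le1$. Let $\Phi(h)=h^{1-\kappa}$ if $\kappa<1$, and $\Phi(h)=\log h$ if $\kappa=1$. The following lemma uses the penalization of Ekeland [5], as does the proof in [11].

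**LEMMA 3.1.** *There is $c_0>0$ with the following property. Let $f=e\circ F$, where $e$ is a linear functional of norm one. Let $a\ge\min_Df-1$, and let $x\in D_0$ satisfy $f(x)>a$. Then the component $W$ of $D\cap\{f>a\}$ containing $x$ has a point $x'$ with*
$$\Phi(f(x')-a)\ge\Phi(f(x)-a)+c_0.$$

*Proof.* Let $w\in W$, $|w-x|\le R/2$ and $h=f(w)-a$. Choose $\delta\le\min(\delta_0,R/2)$ so that $\|F-F(w)\|\le h/2$ on $B(w,\delta)$. In the Hölder situation we take $\delta=ch^{1/\alpha}$, which is possible because $h$ is bounded.

The ball $B(w,\delta)$ lies in $W$. By (1) it contains a point where $f=f(w)+c\delta^{1/\gamma}$. Passing to this point increases $\Phi(f-a)$ by at least $ch^{-\kappa}\delta^{1/\gamma}\ge2\lambda\delta$, where $\lambda>0$ is a constant.

Let $x'$ maximize $\Phi(f-a)-\lambda|\cdot-x|$ on the compact set $W\cap\{f\ge f(x)\}$. We have just shown that $|x'-x|>R/2$. So $c_0=\lambda R/2$ works. ■

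**THEOREM 3.1.** *A continuous mapping of a plane open set into $R^m$ is not regular of order one around any point. If it is locally $\alpha$-Hölder, it is not regular of any order $\gamma>1/(1+\alpha)$ around any point.*

*Proof.* Otherwise Lemma 3.1 applies with $\kappa<1$. Since $F$ is not constant on $\operatorname{int}D_0$, the set $q(\operatorname{int}D_0)$ contains an arc $\Gamma$. Choose disjoint subarcs $\Gamma_1,\Gamma_2,\dots$ of it.

Choose a functional $e_i$ of norm one such that $e_i\circ\pi$ has equal values at the ends of $\Gamma_i$. After changing the sign of $e_i$ if necessary, the maximum $a_i$ of $e_i\circ\pi$ on $\Gamma_i$ is attained at an inner point of $\Gamma_i$. This point has a preimage in $\operatorname{int}D_0$. Near that preimage, openness gives $x_i\in D_0$ with
$$e_iF(x_i)>a_i,\qquad\zeta_i:=R_\Gamma(q(x_i))\in\Gamma_i.$$
By Lemma 3.1, the component $W_i$ of $D\cap\{e_iF>a_i\}$ containing $x_i$ has a point $x_i'$ with $e_iF(x_i')\ge a_i+c$, where $c$ does not depend on $i$. As $q(W_i)$ misses $\Gamma_i$, fact 3 gives $R_\Gamma(q(x_i'))=\zeta_i$. Also $\|F(x_i')-\pi(\zeta_i)\|\ge c$.

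For $j\ne i$ we have $\zeta_j\ne\zeta_i$, so the $q$-image of the segment $[x_i',x_j']$ contains $\zeta_i$. Hence $F$ oscillates by at least $c$ on this segment. By uniform continuity the points $x_i'$ are uniformly separated, which is impossible in $D$. ■

**THEOREM 3.2.** *A locally $(1/m)$-Hölder mapping of a plane open set into $R^m$ is not regular of order $m/(m+1)$ around any point.*

*Proof.* Otherwise Lemma 3.1 applies with $\kappa=1$. Put $T_0=q(D_0)$. Theorem 2.1, applied to both discs, gives $q(\partial D)=T$ and $q(\partial D_0)=T_0$.

Let $f$ be one of the $2m$ functions $\pm\pi^i$. A *$\sigma$-peak* of $f$ is a component $W$ of a set $T_0\cap\{f>a\}$ such that $\max_Wf=a+\sigma$. Different $\sigma$-peaks of $f$ are disjoint. Every component of $T_0\cap\{f>a\}$ on which $f$ reaches $a+\sigma$ contains a $\sigma$-peak.

*Step 1. For every small $\sigma$, one of these functions has at least $c\sigma^{-m}$ $\sigma$-peaks.*

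Suppose that all the functions together have at most $n=\lfloor\varepsilon\sigma^{-m}\rfloor$ $\sigma$-peaks. Choose at most $2n$ points of $\partial D_0$, with gaps at most $C/n$, whose $q$-images meet every $\sigma$-peak. Let $S\subset T_0$ be the finite tree spanned by these images. The images and the branch points divide $S$ into at most $4n$ edges. Each edge separates the images of two consecutive chosen points, so it lies in the image of a gap. Its $\pi$-image therefore has diameter at most $Cn^{-1/m}$.

For $\zeta\in T_0$ we have $f(\zeta)<f(R_S\zeta)+\sigma$. Otherwise the component of $T_0\cap\{f>f(R_S\zeta)\}$ containing $\zeta$ would contain a $\sigma$-peak and miss $S$. Likewise, if $\zeta_1,\zeta_2,\zeta_3$ lie in this order on an edge, then
$$f(\zeta_2)<\max(f(\zeta_1),f(\zeta_3))+\sigma.\tag{3}$$
Indeed, a connected set containing $\zeta_2$ and missing $\zeta_1,\zeta_3$ contains none of the chosen images.

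Orient an edge and choose the sign of a coordinate $f$ so that its last value is not smaller than its first. Then $f$ never drops by $2\sigma$ along the edge. If it did, (3) for $f$ and for $-f$ would make the last value smaller than the first. Thus $f$ differs by at most $2\sigma$ from its running maximum. The image of the edge is therefore within $C\sigma$ of a curve which is monotone in each coordinate and has length at most $Cn^{-1/m}$.

It follows that the volume of $F(D_0)=\pi(T_0)$ is at most
$$Cn(\sigma^m+\sigma^{m-1}n^{-1/m})\le C(\varepsilon+\varepsilon^{1-1/m}).$$
This is false for a small fixed $\varepsilon$, since $F(D_0)$ has interior points.

*Step 2.* Let $W$ be a $\sigma$-peak of $f$ at level $a$. Take $x\in D_0$ with $q(x)\in W$ and $f(q(x))=a+\sigma$. Lemma 3.1 gives a point $\zeta\in T$ with $f(\zeta)\ge a+(1+c)\sigma$, joined to $q(x)$ within $\{f>a\}$. By fact 3, the point $\zeta'=R_{T_0}(\zeta)$ lies in $W$. Hence $f(\zeta)-f(\zeta')\ge c\sigma$, and $\zeta\notin T_0$.

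Choose a preimage of $\zeta$ on $\partial D$. It lies in a component arc of $\partial D\setminus q^{-1}(T_0)$, and $q$ maps the ends of this arc to $\zeta'$. By the Hölder condition the arc has length at least $c\sigma^m$. Different $\sigma$-peaks of $f$ give different points $\zeta'$, and hence different arcs.

Thus for every small $\sigma$ the fixed set $\partial D\setminus q^{-1}(T_0)$ has at least $c\sigma^{-m}$ components of length at least $c\sigma^m$. Its $k$-th longest component has length at least $c/k$ for large $k$. This contradicts the finite length of $\partial D$. ■

## 4. A Hölder open mapping theorem

**THEOREM 4.1.** *Let $m\ge3$ and $0<\alpha\le1/m$. There is a locally $\alpha$-Hölder mapping of $R^2$ onto $R^m$ which is regular*

(A) *of every order $\gamma<m/(m+1)$, if $\alpha=1/m$;*

(B) *of order $1/(1+\alpha)$, if $\alpha<1/m$.*

Together with Corollary 2.1 and Theorems 3.1 and 3.2, this gives Theorem 1.1. We put $p=1/\alpha$ and treat cases A and B together.

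Each branch of our tree will be the part of a fixed Peano loop which lies in a growing ball. Smaller branches cover the places where the loop fails to be open. We begin with the loop. Inequality (c) below says that $\|P\|$ is a height function in the sense of Hambly and Lyons [7].

**LEMMA 4.1.** *There are an integer $n_0$, a constant $A\ge2$ and a mapping $P$ of $[0,n_0]$ onto $[-1,1]^m$, vanishing at $0$, $2$ and $n_0$, such that*

(a) *$\|P(u)-P(v)\|\le A|u-v|^{1/m}$ and $\|P(u)\|\ge c\operatorname{dist}(u,\mathbb Z)^{1/m}$;*

(b) *$P$ carries Lebesgue measure to a multiple of Lebesgue measure on the cube;*

(c) *$\|P(u)-P(v)\|\le\|P(u)\|+\|P(v)\|-2\min_{[u,v]}\|P\|$ for $u\le v$;*

(d) *the image of every interval $I$ contains a ball of radius $c|I|^{1/m}$.*

*Proof.* Let $N=2^m$ and $E=\{0,1\}^m\setminus\{0\}$. For $e\in E$ split $E\setminus\{e\}$ into two ordered lists $E_e^+$ and $E_e^-$, each with $N/2-1$ elements. The polygon $P_0$ goes from $0$ to $e$ and back for each $e\in E$, every step taking unit time.

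To obtain $P_{k+1}$, interrupt each step of $P_k$ along a segment $[a,a+2^{-k}e]$ at its midpoint $b$. Insert round trips from $b$ to $b+2^{-k-1}e'$, with $e'\in E_e^+$ if the step leaves $a$, and with $e'\in E_e^-$ if it returns to $a$. The step is replaced by $N$ steps, to which we give equal times.

By induction, $P_k$ traverses each segment $[a,a+2^{-k}e]$, where $a\in2^{-k}\mathbb Z^m\cap[0,1)^m$ and $e\in E$, once in each direction. The polygons converge uniformly, with error $O(2^{-k})$, to a $(1/m)$-Hölder loop which covers $[0,1]^m$ with constant density. Let $P$ be the concatenation of its reflections into the $N$ orthants. This gives (b) and the first part of (a).

The arc replacing a step along $[a,a+2^{-k}e]$ stays in $\{\|y\|\ge\|a\|\}$. We have $a=0$ only for steps adjacent to an integer time. This gives the second part of (a).

Each polygon, with its reflections, is a walk on a rooted metric tree. The tree is mapped into $R^m$ with Lipschitz constant one, and the norm of the image equals the distance from the root. A walk between two points passes through their last common ancestor. This proves (c) for the polygons and hence for $P$.

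Finally, the arc replacing any step is similar to one of the $2(N-1)$ arcs replacing the steps of $P_0$. These cover $[0,1]^m$, so one of them has interior points. Each of them contains a complete smaller round trip, and every round trip contains scaled copies of all of them. Hence all have interior points, and (d) follows. ■

A *dyadic interval of generation $k\ge0$* is an interval $J=[i2^{-k},(i+1)2^{-k}]\subset[0,n_0]$ with integer $i$. Denote its midpoint by $u_J$ and put $\ell(J)=|J|^{1/m}$. Different dyadic intervals have different midpoints.

Let $k_0$ be a large integer. For $J$ of generation $k\ge k_0$, let $J^*$ be its ancestor $j$ generations earlier, where $j=\lceil\sqrt k\rceil$ in case A and $j=k_0$ in case B. In case B we call all these intervals *marked*. In case A we call $J$ marked unless
$$B(P(u),\ell(J))\subset P(J^*)\quad\text{for all }u\in J.\tag{4}$$
Put $K=2(A+1)$. For marked $J$ let $s=\ell(J^*)$ and $\eta=K2^{-j/m}$, and define
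$$g_J(d)=\eta\,\frac{sd}{s+d}\quad(d>0),\qquad g_J(d)=0\quad(d\le0).$$
For large $k_0$ we have $\eta\le1/4$. The function $g_J$ is increasing and concave for $d>0$, and there
$$g_J(d)\le\min(\eta d,K\ell(J)),\qquad g_J(s)=(A+1)\ell(J),\qquad g_J'(d)\ge(g_J(d)/d)^2.\tag{5}$$

**LEMMA 4.2.** *If $k_0$ is large, then for $0<r\le1$*
$$\sum_Jg_J^{p-1}g_J'\le2^{-p-1}r^{p-1},\qquad\sum_Jg_J^p\le2^{-p-1}r^p.\tag{6}$$
*The sums are over marked $J$ with $\|P(u_J)\|<r$, and the functions are evaluated at $r-\|P(u_J)\|$.*

*Proof.* The constants in this proof do not depend on $k_0$. Fix a generation $k$. Let $n$ be the largest number of its marked intervals which have the same $J^*$. We claim that $n\eta^p\le C\theta^j$ for a constant $\theta<1$.

In case B this follows from $n=2^j$ and $p>m$. In case A, properties (a) and (d) give an integer $l$ such that every dyadic $I$ has a descendant $I'$, $l$ generations later, with $B(P(u),\ell(I'))\subset P(I)$ for all $u\in I'$. If $J\subset I'$ for some $I\subset J^*$, then $J$ is not marked. Hence $n\le2^j(1-2^{-l})^{\lfloor j/l\rfloor}$, which proves the claim.

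Consider the terms for which $r-\|P(u_J)\|\in[is,(i+1)s]$. The images of the corresponding intervals $J^*$ lie in a shell of volume at most $Cs(r+s)^{m-1}$. By (b) there are at most $C(1+r/s)^{m-1}$ such intervals. In these terms $g_J\le\eta\min(s,r)$ and $g_J'\le\eta/(1+i)^2$. Summing over $i\ge0$, we find that generation $k$ contributes at most
$$C\theta^jr^{p-1}\min(1,s/r)^{p-m}$$
to the first sum.

In case A the total is at most $Cr^{p-1}\sum_{k\ge k_0}\theta^{\sqrt k}$. In case B, only generations with $\ell(J)\le Cr$ contribute, by (a). At most $k_0+C$ of them have $s>r$, and the others give a geometric series. The total is at most $C(k_0+1)\theta^{k_0}r^{p-1}$. This proves the first inequality for large $k_0$. The second follows by integration in $r$. ■

We now fix $k_0$, and constants may depend on it. The time $t$ ranges over $[1/2,1]$. In case B we need measures which move at bounded speed but charge a small interval only for a short time.

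**LEMMA 4.3.** *In case B there are nonatomic measures $\nu_t$, supported in $[0,1/2]$, such that for $0<u\le1/2$ and all dyadic $I$*
$$cu^{p/m}\le\nu_t([0,u])\le Cu^{p/m},\qquad|\nu_t([0,u])-\nu_{t'}([0,u])|\le Cu^{p/m}|t-t'|,\tag{7}$$
$$\nu_t(I)\le C\ell(I),\qquad\int_{1/2}^1\nu_t(I)^\alpha\,dt\le C\ell(I).\tag{8}$$

*Proof.* The hat function $h(x)=(1-|x|)_+$ satisfies the standard refinement identity
$$4h(x)=2h(2x+1)+4h(2x)+2h(2x-1).$$
Divide $[0,1]$ repeatedly into eight equal parts. Give $[0,1]$ the index $1$. If an interval has index $i$, give two of its children the index $2i-1$, four the index $2i$, and two the index $2i+1$. Assign the mass $4^{-k}h(2^kt-i)$ to an interval of length $8^{-k}$ and index $i$.

By the identity this defines a nonatomic measure $\omega_t$ of total mass $t$. Up to endpoints, an interval $[0,u]$ with $u<1$ is a union of at most seven of our intervals of each length. So $\omega_t([0,u])$ is Lipschitz in $t$ with constant at most $7\sum_{k\ge1}2^{-k}$. For any interval $I$ we have $\omega_t(I)\le C|I|^{2/3}$, and $\omega_t(I)\ne0$ only on a set of times of measure at most $C|I|^{1/3}$. Since $m\ge3$, the measures $\omega_t$ satisfy (8).

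For $i\ge1$ transfer $\omega_t$ affinely to $[2^{-i-1},2^{-i}]$ and multiply it by $2^{-ip/m}$. Let $\nu_t$ be the sum of these measures. Then (7) follows by summing geometric series. A dyadic interval of positive mass either lies in one of these intervals or has $0$ as an endpoint. We obtain (8) by scaling in the first case and from (7) in the second. ■

For marked $J$ we define a clock $\tau_J$. In case A put $\tau_J(t)=t+1/2$. In case B let $\hat J$ be the largest dyadic interval containing $J$ with $\ell(\hat J)\le8K2^{k_0/m}\ell(J)$, and put
$$\tau_J(t)=t+\frac12+\frac{c_1}{\ell(J)}\int_{1/2}^t\nu_w(\hat J)^\alpha\,dw.\tag{9}$$
By (8) we can fix $c_1>0$ so that $1\le\tau_J\le2$ for all $J$.

A *branch* is a finite word $H=J_1\dots J_l$ of marked intervals. Its center $y_H$ and radius $r_H(t)$ are defined by $y_\emptyset=0$, $r_\emptyset(t)=t$ and
$$y_{HJ}=y_H+P(u_J),\qquad r_{HJ}(t)=\tau_J(t)\,g_J\big(r_H(t)-\|P(u_J)\|\big).$$
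Each radius is Lipschitz and nondecreasing. By (5), whenever $r_{HJ}(t)>0$,
$$B(y_{HJ},r_{HJ}(t))\subset B(y_H,r_H(t)).\tag{10}$$
Since $\tau_J\le2$ and $\tau_J'\ge1$, we also have
$$r_H(t')-r_H(t)\ge\tfrac12(t'-t)\,r_H(t')\quad\text{for }t<t'.\tag{11}$$

**LEMMA 4.4.** *The sum of $r_G(t)^p$ over all branches $G$ beginning with $H$ is at most $2r_H(t)^p$. The sum over all branches is a Lipschitz function of $t$.*

*Proof.* By (6), $\sum_Jr_{HJ}^p\le r_H^p/2$, which gives the first assertion.

In the notation of Lemma 4.2 we next show that
$$\sum_J\tau_J'g_J^p\le Cr^p.\tag{12}$$
By (6), only the last term of (9) needs attention. Fix a generation, with $\ell(J)=\ell$. By (a), the intervals $J$ occurring in the sum lie within $Cr^m$ of the integers, and so do the intervals $\hat J$. Thus $\ell\le Cr$, there are at most $C(r/\ell)^m$ terms, and $\sum\nu_t(\hat J)\le Cr^p$ by (7) and bounded overlap. Hölder's inequality gives
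$$\sum g_J^p\,\ell^{-1}\nu_t(\hat J)^\alpha\le C\ell^{p-1}(r/\ell)^{m(1-\alpha)}r=Cr^p(\ell/r)^{(1-\alpha)(p-m)}.$$
Summing over the generations proves (12).

Let $Y_l$ be the sum of $r_H^{p-1}r_H'$ over words of length $l$. By (6) and (12), $Y_{l+1}\le C2^{-l}+Y_l/2$ for almost all $t$. Since $Y_0\le1$, the sum $\sum Y_l$ is essentially bounded. Integration proves the second assertion. ■

We now define the mapping. Let $X_t$ be the set of pairs $\xi=(H,u)$ with $r_H(t)>0$ and $\|P(u)\|\le r_H(t)$. These sets increase with $t$. The *value* of $\xi$ is $\Pi(\xi)=y_H+P(u)$, and its *depth* is $r_H(t)-\|P(u)\|$. The values on the branch $H$ fill the ball $B(y_H,r_H(t))$.

Identify $(J_1\dots J_l,u)$ with the sequence $(u_{J_1},\dots,u_{J_l},u)$. Order these sequences lexicographically, a sequence preceding its extensions. For an interval $I$, let $H[I]$ be the set of points of $X_t$ whose sequence begins with the midpoints of $H$ and continues with a number in $I$. This is an interval of the ordered set $X_t$. For $I=[0,n_0]$ we call it the *subtree* of $H$.

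Define a measure $\mu_t$ on $X_t$ branch by branch. In case A it is Lebesgue measure in $u$. In case B it is
$$\big(1-(A/r_H(t))^mu\big)_+\,d\nu_t(u),$$
which is supported in the branch by (a). In both cases the branch has mass comparable to $r_H^p$. By Lemma 4.4,
$$\mu_t(\text{subtree of }H)\le Cr_H(t)^p.\tag{13}$$
Put $M(t)=\mu_t(X_t)$ and $z_t(\xi)=\mu_t\{\xi'<\xi\}$.

The mass of a fixed initial interval of parameters of $H$ changes at a rate at most $C(r_H^p+r_H^{p-1}r_H')$. In case A this follows from (b). In case B the weight is decreasing in $u$, so its integral is an average of masses $\nu_t([0,v])$ with $v\le(r_H/A)^m$, to which (7) applies. The derivative of the weight with respect to $r_H$ is at most $m/r_H$ on its support. Summing over branches by Lemma 4.4, we see that $M$ is Lipschitz and that
$$|z_{t'}(\xi)-z_t(\xi)|\le C(t'-t)\quad\text{for }t<t',\ \xi\in X_t.\tag{14}$$

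Call $(H,u)$ *ordinary* if $u$ is not a dyadic rational. The positions $z_t(\xi)$ of ordinary points are dense in $[0,M(t)]$. Indeed, suppose that they miss an interval $(a,b)$. Up to arbitrarily small mass, the ordinary points with $z_t\le a$ lie on finitely many branches and precede one of these points. So their mass is at most $a$. Similarly, those with $z_t\ge b$ have mass at most $M(t)-b$. This is impossible, because almost every point is ordinary.

**LEMMA 4.5.** *For $\xi,\xi'\in X_t$ we have $\|\Pi(\xi)-\Pi(\xi')\|\le C|z_t(\xi)-z_t(\xi')|^\alpha$.*

*Proof.* First let $(H,u),(H,v)\in X_t$, $u<v$, and $h=\|P(u)-P(v)\|$. We show that
$$\mu_t\big(H[(u,v)]\big)\ge ch^p.\tag{15}$$
By (c), some point of $[u,v]$ has depth at least $h/2$. By (a), the interval $[u,v]$ contains an interval of length $(h/4A)^m$ on which the depth is at least $h/4$. This proves (15) in case A. In case B the smaller interval contains a marked $J$ with $\ell(J)\ge ch$. Then $r_{HJ}\ge g_J(h/4)\ge ch$, and the branch $HJ$ supplies the required mass.

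Next let $\xi$ lie in the subtree of $H$, and let $u$ be the entry following $H$ in its sequence. If $\xi\ne(H,u)$, then $u=u_J$ for a marked $J$, and $r_{HJ}\le2K\ell(J)\le C\|P(u)\|$ by (a). In either case (10) gives $\|\Pi(\xi)-y_H\|\le C\|P(u)\|$. Apply (15) to $(0,u)$ and $(u,n_0)$. It shows that the parts of the subtree before and after $\xi$ each have mass at least $c\|\Pi(\xi)-y_H\|^p$.

Finally let $\xi<\xi'$. Let $H$ be the longest word whose subtree contains both, and let $u\le v$ be their next entries. Split $\Pi(\xi)-\Pi(\xi')$ into the three terms
$$\Pi(\xi)-y_H-P(u),\qquad P(u)-P(v),\qquad y_H+P(v)-\Pi(\xi').$$
The middle term is controlled by (15). Each of the others is zero or is controlled by the preceding paragraph, applied to a child of $H$. All the masses used lie between $\xi$ and $\xi'$. ■

Consequently the formula $F(z_t(\xi),t)=\Pi(\xi)$ extends to an $\alpha$-Hölder function of $z\in[0,M(t)]$. By (14), $F$ is $\alpha$-Hölder in $(z,t)$. We consider it on the open set
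$$\Omega=\{(z,t):\ 1/2<t<1,\ 0<z<M(t)\}.$$

*Proof of Theorem 4.1.* For small $\delta>0$ put
$$\sigma=\delta^{\alpha+\lambda},\quad\varepsilon=\delta^{1+\alpha+2\lambda}\quad\text{in case A},\qquad\sigma=\delta^\alpha,\quad\varepsilon=\lambda\delta^{1+\alpha}\quad\text{in case B}.$$
In case A, $\lambda>0$ is arbitrary and $\delta$ is small depending on $\lambda$. In case B, $\lambda\le c_1$ is a sufficiently small constant.

Let $\xi=(H,u)\in X_t$ be ordinary, let $t'=t+\delta<1$, and let $\|y-\Pi(\xi)\|\le\varepsilon$. We shall find $z'$ such that
$$F(z',t')=y,\qquad|z'-z_{t'}(\xi)|\le C\delta.\tag{16}$$
Radii, depths and masses are taken at time $t'$, and we write $\Delta_G=r_G(t')-r_G(t)$.

Let $G$ be the longest initial word of $H$ with $r_G>\sigma$. Let $v$ be the entry of $\xi$ following $G$, and let $d$ be the depth of $(G,v)$. Since $(G,v)\in X_t$, (11) gives
$$d\ge\Delta_G\ge\delta\sigma/2.$$
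Put $\beta=\varepsilon/\Delta_G$. Then $\beta\le2\delta^\lambda$ in case A and $\beta\le2\lambda$ in case B. If $G=H$, put $\rho=0$. Otherwise $v=u_J$, where $GJ$ is the next initial word of $H$, and we put $\rho=r_{GJ}\le\sigma$.

*Step 1. The next branch grows quickly.* Suppose that $G\ne H$ and $\Delta_{GJ}\ge\varepsilon$. By (10) at time $t$, we have $y\in B(y_{GJ},r_{GJ}(t'))$. Hence $y$ is a value on the branch $GJ$. Its subtree contains $\xi$ and has mass at most $C\sigma^p\le C\delta$, so (16) holds.

From now on we assume that $G=H$ or $\Delta_{GJ}<\varepsilon$. In the latter case
$$\varepsilon>\Delta_{GJ}=\big(\tau_J(t')-\tau_J(t)\big)g_J(d)+\tau_J(t)\big(g_J(d)-g_J(d-\Delta_G)\big).\tag{17}$$
By concavity and (5), the second term is at least $(g_J(d)/d)^2\Delta_G$. Therefore
$$g_J(d)\le d\sqrt\beta.\tag{18}$$
In both cases we obtain $\rho+\varepsilon\le3d\sqrt\beta$ and $\|y-y_G-P(v)\|\le\rho+\varepsilon$.

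*Step 2. The value $y$ is taken near $(G,v)$.* Choose a dyadic interval $I$ which contains $v$, not as its right endpoint, and satisfies
$$\rho+\varepsilon\le\ell(I)<2(\rho+\varepsilon).$$
Its generation is at least $k_0$ for small $\delta$, and at most $C\log(1/\delta)$. Thus $2^j=\delta^{-o(1)}$ in case A, while $2^j$ is constant in case B. By the bounds on $\beta$,
$$(A+1)\ell(I^*)\le6(A+1)2^{j/m}\sqrt\beta\,d\le d.$$
So all parameters in $I^*$ have depth at least $\ell(I^*)$ in $G$.

If $I$ is not marked, then $y\in y_G+P(I^*)$ by (4). If $I$ is marked, then $r_{GI}\ge(A+1)\ell(I)$ by (5), and $y$ is a value on the branch $GI$. In either case $y$ lies in the closure of the set of values on $G[\operatorname{int}I^*]$.

The point $\xi$ belongs to $G[\operatorname{int}I^*]$ or to the subtree of $GJ$ immediately preceding it. Here we use that $\xi$ is ordinary. By continuity and compactness, $y=F(z',t')$ with
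$$|z'-z_{t'}(\xi)|\le C\sigma^p+\mu_{t'}\big(G[\operatorname{int}I^*]\big).$$
It remains to bound the last mass by $C\delta$.

*Step 3. The mass estimate.* A dyadic interval $L$ with midpoint in $\operatorname{int}I^*$ is contained in $I^*$. If it is marked, the subtree of $GL$ has mass at most $C\ell(L)^p$, by (5) and (13).

In case A, the marked intervals of generation $k$ occupy a fraction at most $C\theta^{\sqrt k}$ of $I^*$, provided $k-\lceil\sqrt k\rceil$ is at least the generation of $I^*$. This was shown in the proof of Lemma 4.2. There are at most $C\log(1/\delta)$ other generations. Hence the mass is at most
$$C|I^*|\log(1/\delta)\le\delta^{-o(1)}\sigma^m\le\delta.$$

In case B we have $p>m$, so the mass is at most
$$\nu_{t'}(I^*)+C\ell(I^*)^p\le\nu_{t'}(I^*)+C\delta.$$
If $\rho\le\varepsilon$, then $\nu_{t'}(I^*)\le C\varepsilon\le C\delta$ by (8). Let $\rho>\varepsilon$. Then $\ell(I)<4\rho\le8K\ell(J)$, and so $I^*\subset\hat J$. If $\lambda$ is small, then $\sqrt\beta<\eta/2$. Inequality (18) then forces $d>\ell(J^*)$, whence $g_J(d)\ge\ell(J)$. The first term of (17) and formula (9) now give
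$$c_1\int_t^{t'}\nu_w(\hat J)^\alpha\,dw<\varepsilon\le c_1\delta^{1+\alpha}.$$
Thus $\nu_w(\hat J)<\delta$ for some $w\in[t,t']$. By (7), $\nu_{t'}(\hat J)\le C\delta$. This completes the proof of (16).

*Step 4. Conclusion.* By (14), (16) and the density of the positions of ordinary points,
$$F(B(x,C\delta))\supset B(F(x),\varepsilon/2)$$
for $x$ in any compact subset of $\Omega$ and all sufficiently small $\delta$. This is regularity of the asserted orders.

By (10), the curve $F(\cdot,t)$ has image $B(0,t)$. Its end value $0$ is also taken at the inner point $z_t(\emptyset,2)$. So $F(\Omega)$ is the open unit ball. Since $M$ is positive and Lipschitz, there is a locally bi-Lipschitz homeomorphism of $R^2$ onto $\Omega$. The mapping $y\mapsto y/(1-\|y\|)$ is such a homeomorphism of the open unit ball onto $R^m$. Composition with these preserves the local Hölder condition and the order of regularity. ■

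## 5. Optimality conditions in plane problems with Hölder data

Let $U\subset R^2$ be open and $m\ge3$. For $b\in R^{m-1}$ consider the problem
$$\text{minimize }f_0(x),\qquad f_i(x)=b_i\quad(i=1,\dots,m-1),\qquad x\in U,\tag{P$_b$}$$
and put $F=(f_0,\dots,f_{m-1})$. If $x_0$ is a local solution, then for every $\gamma\in(0,1]$
$$F\text{ is not regular of order }\gamma\text{ around }x_0.\tag{N$_\gamma$}$$

For continuous $F$, the criterion of Mordukhovich [12] states that (N$_1$) is equivalent to the following multiplier rule: there is a nonzero $\lambda\in R^m$ such that $(0,-\lambda)$ belongs to the limiting normal cone to the graph of $F$ at $(x_0,F(x_0))$. For smooth data this is the rule $\sum\lambda_if_i'(x_0)=0$.

**THEOREM 5.1.** (i) *For continuous data the multiplier rule holds at every point of $U$.*

(ii) *If $(\alpha,\gamma)$ does not satisfy* (2), *then for all locally $\alpha$-Hölder data* (N$_\gamma$) *holds at every point of $U$.*

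(iii) *If $(\alpha,\gamma)$ satisfies* (2), *there are locally $\alpha$-Hölder data on $R^2$ for which* (N$_\gamma$) *holds at no point. For these data every problem* (P$_b$) *is feasible and none has a local solution.*

*Proof.* Regularity around one point implies regularity on a neighborhood of that point. So (i) and (ii) follow from Theorem 1.1. For (iii) take the components of the mapping of Theorem 4.1. It is surjective, so every problem is feasible. It is open, so every neighborhood of a feasible point contains a feasible point with a smaller value of $f_0$. ■

**REMARK 5.1.** For the data in (iii), the multiplier rule accepts every feasible point, while the test of order $\gamma$ rejects them all. With locally Lipschitz data, two variables and at least two equality constraints, no test (N$_\gamma$) rejects any point. In this setting the open mapping approach of [11], in the form of these tests, can exclude a point exactly in the range (2).
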